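\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand*{\MM}{\mathfrak{M}}
\newcommand*{\GG}{\mathfrak{G}}
\newcommand*{\TT}{\mathcal{T}}
\newcommand*{\CC}{\mathcal{C}}
\newcommand*{\XX}{\mathcal{X}}
\newcommand*{\PP}{\mathcal{P}}
\newcommand*{\EE}{\mathcal{E}}
\newcommand*{\OO}{\mathcal{O}}
\newcommand*{\Ft}{\mathbb{F}_2}
\newcommand*{\ee}{\mathbf{e}}
\newcommand*{\FO}{\mathrm{FO}}
\newcommand*{\PS}{\mathrm{PSPACE}}
\DeclareMathOperator{\tab}{tab}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\pt}{pt}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rank}{rank}

\title{First-Order Description Complexity of Graphs\\ is PSPACE-Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

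\begin{document}

\maketitle

\begin{abstract}
The first-order description complexity of a finite model is the size of a shortest sentence that singles it out, up to isomorphism, among the models of its size. Over a fixed unary vocabulary, Jaakkola, Kuusisto and Vilander determined this quantity up to a constant factor from the numbers of points of each type. We show that no efficiently computable estimate of this kind exists for graphs unless $\mathrm{P}=\PS$. Deciding whether a graph has description complexity at most a given bound is $\PS$-complete under deterministic polynomial-time many-one reductions. Moreover, for some constant $\delta>0$, it is $\PS$-hard to approximate the description complexity of an $n$-vertex graph within a factor of $n^\delta$. The same hardness of approximation holds for the quantifier rank, the number of quantifiers and the number of variables needed to define a graph or to separate two graphs, and for the Weisfeiler--Leman dimension. The Boltzmann entropy of the hard graphs is computable in polynomial time. The proof combines model comparison games with a decoding of sparse tables into algebraic functions.
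\end{abstract}

\section{Introduction}

This paper asks how hard it is to find out the length of the shortest first-order description of a finite model. The \emph{description complexity} $C(\MM)$ of a model $\MM$ of size $n$ is the least size of a sentence of first-order logic $\FO$ whose models of size $n$ are exactly the copies of $\MM$. It is a logical counterpart of Kolmogorov complexity, and it measures how well relational data can be compressed into a formula.

Jaakkola, Kuusisto and Vilander \cite{JKV} studied this measure for a fixed unary vocabulary $\tau$. If the second most common type of $\MM$ has $m$ points, their bounds give
\begin{equation}\label{eq:unary}
3m-3\ \leq\ C(\MM)\ \leq\ 6m+c_\tau
\end{equation}
for a constant $c_\tau$. From such bounds they derive links between description complexity and entropy. Their motivation is that entropy is easy to compute, whereas description complexity appears to be very difficult to determine, so that even a coarse link has value. They propose extending the theory to all relational vocabularies, with Boltzmann entropy as the measure of randomness.

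This raises two questions. How difficult is description complexity really? And beyond the unary case, can entropy, or any other tractable quantity, estimate it for every model, as the type counts do in \eqref{eq:unary}? We answer both questions for every fixed relational vocabulary that is not unary.

\subsection{Contributions}

Our main result is Theorem \ref{thm:main}. It gives a constant $\delta>0$ and, for each language in $\PS$, a deterministic polynomial-time reduction that outputs a number $t$ and two non-isomorphic graphs $\GG$ and $\GG'$ of the same size $n$.
\begin{itemize}
\item On positive instances, $C(\GG)\leq t$.
\item On negative instances, no sentence with at most $tn^\delta$ variables separates $\GG$ from $\GG'$, even if counting quantifiers are allowed. In particular, $C(\GG)>tn^\delta$.
\end{itemize}
The constant $\delta$ is small, and we do not try to optimize it.

As a consequence, we obtain a dichotomy for fixed finite relational vocabularies. For unary ones, description complexity can be approximated within a constant factor in polynomial time by \eqref{eq:unary}. For all others, the exact decision problem is $\PS$-complete, and approximation within $n^\delta$ is $\PS$-hard.

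The upper bound in the reduction concerns formula size, while the lower bound concerns variables. The hardness thus extends to the measures that lie between the two. These include the number of rounds needed in the Ehrenfeucht--Fra\"iss\'e game and in the multi-structural game, and the least winning resource in the formula size game.

Finally, the Boltzmann entropy of our graphs is given by the rank of a matrix. On these graphs, entropy is therefore computable in polynomial time, while description complexity is $\PS$-hard even to approximate.

\subsection{Related work, techniques and applications}

Links between description complexity and entropy were also studied in \cite{JKVstacs}. Pikhurko and Verbitsky \cite{PV} survey the length, rank and number of variables needed to define graphs. For formula size games and multi-structural games, see \cite{HV} and \cite{FLVW}.

The closest earlier hardness result is due to Pezzoli \cite{Pezzoli}, who proved that deciding the winner of the Ehrenfeucht--Fra\"iss\'e game is $\PS$-complete. That theorem concerns two given models and an exact number of rounds. Lichter, Ra{\ss}mann and Schweitzer \cite{LRS} proved that computing the Weisfeiler--Leman dimension is NP-hard, and Seppelt \cite{Seppelt} proved coNP-hardness of Weisfeiler--Leman equivalence with the dimension in the input. We are not aware of an earlier $\PS$-hardness result for description complexity, or of one with a polynomial gap for any of these measures.

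The result can also be compared with minimization problems for truth tables. Minimizing circuits with a $\PS$-complete oracle is complete for $\PS$ under zero-error randomized Turing reductions \cite{ABKMR}. For ordinary circuits, NP-hardness under deterministic many-one reductions would imply $\mathrm{EXP}\neq\mathrm{ZPP}$ \cite{MW}. We avoid obstacles of this kind because our negative instances are highly compressible as strings. Their descriptions are long because they have non-isomorphic companions that look locally the same.

Our graphs encode linear equations in the manner of Cai, F\"urer and Immerman \cite{CFI}; see also \cite{ABD}. The lower bound uses the idea of Gaussian width \cite{BI}. The upper bound uses Savitch's halving argument \cite{Savitch} and the sharing of subformulas by universal quantifiers \cite{SM}. The idea behind Lemma \ref{lem:decode} is also not ours: a sparse table with low-degree power sums comes from a few algebraic functions, from which bits can be read at chosen points. We recall it from the polynomial-factor NP-hardness proof for the nearest codeword and closest vector problems \cite{OpenAI}. We prove the version we need in full.

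Three further steps lead to $\PS$ and to single models. First, a grid of equations lets a player test any light word of a linear code, but prevents him from processing a heavy word piece by piece. Second, the decoding is additive and never grows large on light tables, which lets us follow a computation of exponential length. Third, we run the computation once for every place of the construction itself. This makes a positive instance easy to separate from \emph{all} other models.

Section \ref{sec:prelim} introduces token systems and their graphs. Sections \ref{sec:upper} and \ref{sec:lower} bound the complexity of these graphs from above and below. Section \ref{sec:programs} builds token systems from computations, and Section \ref{sec:main} proves the main theorem. Section \ref{sec:entropy} concerns entropy, and Section \ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

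Vocabularies are finite and relational, and a model of size $n$ has domain $\{1,\dots,n\}$. A \textbf{graph} is an $\{E\}$-model with $E$ symmetric and irreflexive. As in \cite{JKV}, the \textbf{size} of a formula counts its atomic formulas, conjunctions, disjunctions and quantifiers. Negations are free, and $\to$ and $\leftrightarrow$ are abbreviations. A sentence \textbf{defines} a model $\MM$ of size $n$ if its models of size $n$ are those isomorphic to $\MM$. The \textbf{description complexity} $C(\MM)$ is the least size of such a sentence. A sentence \textbf{separates} two models if it holds in exactly one of them. To \textbf{approximate} a quantity $a$ within a factor $f$ is to compute a number between $a$ and $fa$. Logarithms are binary.

We write $\MM\equiv_r\MM'$ if the models agree on all sentences of quantifier rank at most $r$. This holds iff the player D wins the $r$-round Ehrenfeucht--Fra\"iss\'e game against the player S. We also use the \textbf{bijective $k$-pebble game}. In each round, S lifts one of $k$ pairs of pebbles, D chooses a bijection $f$ between the domains, and S places the lifted pair on some $a$ and $f(a)$. If D can keep the pebbled map a partial isomorphism forever, then the models agree on all sentences with $k$ variables, even with the counting quantifiers $\exists^{\geq i}$ \cite{Hella}.

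We identify a vector $x$ over $\Ft$ with its support and call $|x|$ its \textbf{weight}. Unit vectors are denoted by $\ee_i$, and $\langle x,y\rangle=\sum_i x_iy_i$.

\subsection{Token systems}

A \textbf{token system} $\TT=(I,J,\partial,\CC)$ consists of nonempty finite sets $I$ of \textbf{places} and $J$ of \textbf{links}, an $I\times J$ matrix $\partial$ over $\Ft$ with at most two ones in each column, and a subspace $\CC\subseteq\Ft^J$ of \textbf{moves}. The subspace is given as the kernel of a matrix $H$ with between $1$ and $|J|$ rows. We view $y\in\Ft^I$ as a set of tokens, which the move $x$ turns into $y+\partial x$.

The system is \textbf{$(w,\ell)$-clearable} if $\CC$ is spanned by moves of weight at most $w$, and $I$ has a partition into \textbf{bundles} such that
\begin{itemize}
\item[(C1)] $\partial x$ is a union of bundles for every move $x$, and
\item[(C2)] every bundle can be turned into the empty set by at most $\ell$ moves of weight at most $w$, with at most $w$ tokens present at all times.
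\end{itemize}
The system is \textbf{$L$-locked} at a link $j_0$ if there is a set $\XX\subseteq\CC$ such that
\begin{itemize}
\item[(L1)] $0\in\XX$,
\item[(L2)] if $x,x'\in\XX$, $v\in\CC$, $|v|\leq L$ and $|\partial(x+x'+v)|\leq L$, then $x+x'+v\in\XX$, and
\item[(L3)] if $x\in\XX$ and $\partial x=0$, then $x_{j_0}=0$.
\end{itemize}

\subsection{The graphs of a token system}

Fix a token system and an integer $k\geq1$. Let $A$ be the matrix obtained by writing, below $\partial$, a total of $3k+1$ consecutive copies of $H$. We call the copies \textbf{blocks}. Number the rows of $A$ by $1,\dots,R$ and identify the first $|I|$ rows with the places.

For $b\in\Ft^J$, the system of equations $\Sigma_b$ has the unknowns $m_\rho$ for $1\leq\rho\leq R$, and $u_{j,\rho}$ for $j\in J$ and $0\leq\rho\leq R$. Its equations are, for each $j\in J$,
\begin{align*}
\EE(j,0):&\quad u_{j,0}=b_j,\\
\EE(j,\rho):&\quad u_{j,\rho-1}+u_{j,\rho}+A_{\rho j}m_\rho=0\qquad(1\leq\rho\leq R),\\
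\EE(j,R+1):&\quad u_{j,R}=0.
\end{align*}

The graph $\GG_b$ is built as follows. Each unknown $\xi$ gives a \textbf{class} of two adjacent vertices $(\xi,0)$ and $(\xi,1)$. Each equation $\EE$ gives a class of vertices $(\EE,\eta)$, where $\eta$ ranges over the solutions of $\EE$ in its at most three unknowns. We join $(\EE,\eta)$ to $(\xi,\eta(\xi))$ for each unknown $\xi$ of $\EE$. We then list the classes lexicographically, add a path $c_1,c_2,\dots$ with one vertex per class, and join $c_i$ to the whole $i$th class. Finally, we attach one pendant vertex to each $c_i$ and a second one to $c_1$. Each set $\{c_i\}$ and each set of pendant vertices at a $c_i$ also counts as a class. All classes have at most four vertices, and the size $n$ of $\GG_b$ does not depend on $b$.

The \textbf{scope} of $(\xi,a)$ is $\{\xi\}$, the scope of $(\EE,\eta)$ is the set of unknowns of $\EE$, and the other vertices have empty scope. Let $\sigma$ be a partial assignment that satisfies all equations of $\Sigma_b$ on which it is defined. The \textbf{shift} by $\sigma$ acts on the vertices of $\GG_0$ whose scope lies in the domain of $\sigma$. It maps $(\xi,a)$ to $(\xi,a+\sigma(\xi))$ and $(\EE,\eta)$ to $(\EE,\eta+\sigma)$, and it fixes the vertices with empty scope. It is a partial isomorphism from $\GG_0$ to $\GG_b$.

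\begin{lemma}\label{lem:basic}
Each class is defined in $\GG_b$ by a formula of rank $O(\log n)$ that does not depend on $b$. Furthermore, $\GG_b\cong\GG_0$ iff $\langle b,x\rangle=0$ for all moves $x$ with $\partial x=0$.
\end{lemma}
\begin{proof}
The pendant vertices are the only ones of degree one. Their neighbours form the path, and $c_1$ is the only vertex with two pendant neighbours. Distances along the path are expressible in rank $O(\log n)$ by halving. This defines each $c_i$, and hence each class.

An isomorphism from $\GG_0$ to $\GG_b$ therefore preserves classes. Suppose it sends each $(\xi,0)$ to $(\xi,\sigma(\xi))$. The images of the vertices $(\EE,0)$ show that $\sigma$ solves $\Sigma_b$. Conversely, the shift by a solution is an isomorphism. Eliminating the unknowns $u_{j,\rho}$ turns $\Sigma_b$ into $A^{\top}m=b$. This is solvable iff $b$ is orthogonal to $\ker A=\{x\in\CC\mid\partial x=0\}$.
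\end{proof}

\section{Upper bound formulas}\label{sec:upper}

In this section we show how to describe the graph $\GG_0$ of a clearable system. We first convert rank into size for graphs that have small circuits.

\begin{lemma}\label{lem:size}
Let $\MM$ be a graph with at least two vertices, and let $\pt$ map $\{0,1\}^\lambda$ onto its domain. Suppose Boolean circuits of size at most $c$ decide whether $\pt(\bar v)$ and $\pt(\bar v')$ are equal and whether they are adjacent. For every $r\geq1$, some sentence of size $O(r\lambda+c)$ holds in $\MM$ and only in models $\MM'\equiv_r\MM$.
\end{lemma}
\begin{proof}
One conjunct states that there are at least two points. We can then simulate a Boolean variable by two first-order variables, reading it as true iff they are equal. By quantifying the gate values existentially, we turn the circuits into formulas $\mathrm{Eq}(\bar v,\bar v')$ and $\mathrm{Adj}(\bar v,\bar v')$ of size $O(c)$. Below, barred letters are tuples of $\lambda$ Boolean variables. Let
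\[
\theta(y,\bar v):=\bigvee_{i=1}^{2r}\Big(y=x_i\land\bigwedge_{j=1}^{\lambda}(v_j\leftrightarrow u_{i,j})\Big).
\]
The main conjunct is
\begin{align*}
&\forall x_1\exists\bar u_1\,\forall\bar u_2\exists x_2\ \dots\ \forall x_{2r-1}\exists\bar u_{2r-1}\,\forall\bar u_{2r}\exists x_{2r}\ \forall y\,\forall y'\,\forall\bar v\,\forall\bar v'\\
&\quad\Big(\theta(y,\bar v)\land\theta(y',\bar v')\to\big(y=y'\leftrightarrow\mathrm{Eq}(\bar v,\bar v')\big)\land\big(E(y,y')\leftrightarrow\mathrm{Adj}(\bar v,\bar v')\big)\Big).
\end{align*}
Its size is $O(r\lambda+c)$. The part starting from $\forall y$ says that $x_i\mapsto\pt(\bar u_i)$ is a partial isomorphism into $\MM$. The sentence holds in $\MM$, where the witnesses can be chosen so that $x_i=\pt(\bar u_i)$.

If the sentence holds in $\MM'$, its witnesses give D a winning strategy for $r$ rounds. In round $i$, she reads a move in $\MM'$ as $x_{2i-1}$ and a move in $\MM$ as $\bar u_{2i}$. The other universal block of that round gets an arbitrary value.
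\end{proof}

\begin{theorem}\label{thm:upper}
Let $\TT$ be $(w,\ell)$-clearable, let $k\geq1$, and let $n$ be the size of $\GG_0$. For some $r=O(w\log(\ell n))$, every $\{E\}$-model $\MM\equiv_r\GG_0$ is isomorphic to $\GG_0$.
\end{theorem}
\begin{proof}
We first show that $\MM\cong\GG_b$ for some $b$. The formulas of Lemma \ref{lem:basic} partition $\MM$ into classes. Any four or fewer classes induce the same structure as in $\GG_0$, up to a class-preserving isomorphism, since each such fact is expressed in rank $O(\log n)$. Label the two vertices of each unknown by $0$ and $1$ arbitrarily. The class of an equation is then attached to the classes of its unknowns as in our construction, for some right-hand side. Between any other two classes of $\GG_0$, and inside any class, either all edges or no edges are present, and the same then holds in $\MM$. Swapping the labels of $u_{j,\rho}$ changes the right-hand sides of $\EE(j,\rho)$ and $\EE(j,\rho+1)$ only. By such swaps we make all right-hand sides zero, except possibly those of the equations $\EE(j,0)$. Thus $\MM\cong\GG_b$.

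Assume that $\GG_b\not\cong\GG_0$. It remains to show that S wins the game on these two graphs in $O(w\log(\ell n))$ rounds. We may assume that D respects the classes, as otherwise she loses in $O(\log n)$ further rounds. Now S can \emph{query} an unknown $\xi$ by playing $(\xi,0)$ in $\GG_0$ and reading the reply $(\xi,a)$ as the value $a$. If the values violate an equation $\EE$ of $\Sigma_b$, he wins by playing $(\EE,0)$.

Call a move $x$ of $\TT$ \emph{exposed} if $|x|\leq w$, all $m_i$ with $i\in\partial x$ have been queried, and $\langle m,\partial x\rangle\neq\langle b,x\rangle$. The first goal of S is to expose a move.

For each bundle $U$, fix a sequence of moves as in (C2), and let $\val(U)$ be the sum of $\langle b,x\rangle$ over the moves $x$ of the sequence. By (C1), the map $x\mapsto\sum_{U\subseteq\partial x}\val(U)$ is linear on $\CC$. It vanishes when $\partial x=0$, so by Lemma \ref{lem:basic} it differs from the map $x\mapsto\langle b,x\rangle$. As the moves of weight at most $w$ span $\CC$, the two maps differ on such a move $x$. Let S query the at most $2w$ unknowns $m_i$ with $i\in\partial x$. Either $x$ is now exposed, or $\langle m,U\rangle\neq\val(U)$ for some bundle $U\subseteq\partial x$.

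In the latter case, let $x^1,\dots,x^h$ be the moves fixed for $U$, and let $U=y^0,y^1,\dots,y^h=0$ be the resulting token sets. Put
\[
\err(i):=\langle m,y^i\rangle+\sum_{i'>i}\langle b,x^{i'}\rangle.
\]
We have $\err(0)=1$ and $\err(h)=0$, and each value costs at most $w$ queries. Binary search finds an $i$ with $\err(i-1)\neq\err(i)$ using at most $w\lceil\log\ell\rceil$ queries. Since $y^{i-1}+y^i=\partial x^i$, the move $x^i$ is exposed.

Finally, let $x$ be exposed. The vector $Ax$ is $\partial x$ followed by zeros. Hence each value
\[
\err'(\rho):=\langle b,x\rangle+\sum_{j\in x}u_{j,\rho}+\sum_{\rho'\leq\rho}(Ax)_{\rho'}m_{\rho'}
\]
costs at most $w$ new queries. Let S evaluate it at $0$ and $R$. Unless some $\EE(j,0)$ or $\EE(j,R+1)$ is violated, he finds $\err'(0)=0$ and $\err'(R)=1$. Binary search gives a row $\rho$ with $\err'(\rho-1)\neq\err'(\rho)$, and he queries $m_\rho$. The left-hand sides of the equations $\EE(j,\rho)$ with $j\in x$ add up to $\err'(\rho-1)+\err'(\rho)=1$, so one of these equations is violated. As $R\leq n$, he has used $O(w\log(\ell n))$ queries.
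\end{proof}

\section{Lower bounds via pebble games}\label{sec:lower}

In the strategy above, S tests a move by holding one unknown from each of its columns. He might instead try to test a heavy move column by column, remembering only its partial image under $H$. The repeated blocks make this too expensive.

\begin{theorem}\label{thm:lower}
Let $\TT$ be $9k$-locked at $j_0$, and let $b=\ee_{j_0}$. For the graphs built with the parameter $k$, D wins the bijective $k$-pebble game on $\GG_0$ and $\GG_b$.
\end{theorem}
\begin{proof}
Let $\XX$ witness that $\TT$ is locked. A \emph{combination} is a choice of coefficients $\lambda_{j,\rho}\in\Ft$ for the equations $\EE(j,\rho)$ of $\Sigma_b$. In the resulting equation, $u_{j,\rho}$ has the coefficient $\lambda_{j,\rho}+\lambda_{j,\rho+1}$, and $m_\rho$ has the coefficient $\sum_jA_{\rho j}\lambda_{j,\rho}$. The right-hand side is $\lambda_{j_0,0}$.

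The combination is \emph{narrow} if at most $3k$ unknowns occur in its equation. A column $j$ is \emph{straight} if $\lambda_{j,\rho}$ does not depend on $\rho$. In a narrow combination, all but at most $3k$ columns are straight. A move $x$ \emph{matches} the combination if $x_j=\lambda_{j,0}$ for every straight column $j$.

We claim that every narrow combination is matched by a move $x$ with $|\partial x|\leq9k$. Among the $3k+1$ blocks, there is one such that no $m_\rho$ or $u_{j,\rho}$ with $\rho$ in the block occurs in the equation. Throughout this block, $\lambda_{j,\rho}$ has a constant value $x_j$ for each $j$. The coefficients of the unknowns $m_\rho$ of the block are zero, so $Hx=0$. Thus $x$ is a matching move. For a place $i$, the entry $(\partial x)_i$ equals the coefficient of $m_i$, unless $\partial_{ij}=1$ for some column $j$ that is not straight. There are at most $6k$ such places, so $|\partial x|\leq3k+6k$.

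Call a combination \emph{tame} if it is narrow and is matched by a member of $\XX$. We need three facts.
\begin{enumerate}
\item The zero combination and all single equations are tame, as the move $0$ matches them.
\item A narrow sum of two tame combinations is tame. Indeed, let $x,x'\in\XX$ match the summands, and let $x''$ be the move given by the claim for the sum. The move $v=x+x'+x''$ vanishes on the columns that are straight in all three combinations. Hence $|v|\leq9k$, and $x''=x+x'+v\in\XX$ by (L2).
\item No tame combination gives the equation $0=1$. If no unknown occurs, then all columns are straight. A matching $x\in\XX$ then has $\partial x=0$, and the right-hand side is $x_{j_0}=0$ by (L3).
\end{enumerate}

An assignment to a set $Y$ of at most $3k$ unknowns is \emph{good} if it satisfies the equation of every tame combination in which only unknowns of $Y$ occur. The empty assignment is good by the third fact, and restrictions of good assignments are good. Moreover, a good assignment to $Y$ extends to a good assignment to any $Y'\supseteq Y$ with $|Y'|\leq3k$. To see this, note that the tame equations over $Y'$ form a vector space by the second fact. By linear algebra, an assignment to $Y$ extends to a solution of this space iff it satisfies the members in which only unknowns of $Y$ occur.

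The strategy of D is to maintain a good assignment to the union of the scopes of the pebbled vertices, such that the pebbled map is a restriction of its shift. By the first fact, this shift is a partial isomorphism. When S lifts a pair, D restricts the assignment to the at most $3(k-1)$ unknowns still needed. For each class, she chooses a good extension to the scope of that class and maps the class by the corresponding shift. Together these maps form a bijection. She then keeps the extension belonging to the class in which S plays.
\end{proof}

\section{Token systems from computations}\label{sec:programs}

We will represent a tape by a polynomial, and a polynomial by its table of values. The tables of exponentially many tapes lie in a space of polynomial dimension, so they satisfy many unintended linear relations. We show that these relations do no harm as long as few tokens are present.

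\subsection{Decoding light tables}

Fix integers $d,\gamma\geq1$ and put $T:=4d\gamma^2$. Let $F$ be a field of characteristic two with $q\geq2T^2$ elements. The \textbf{table} of $f\in F[X]$ is the vector
\[
\tab(f):=\{(p,f(p))\mid p\in F\}\in\Ft^{F\times F}.
\]
Let $\PP_d$ be the span over $\Ft$ of the tables of polynomials of degree at most $d$. For $y\in\PP_d$ and $p\in F$, let $S_p:=\{a\mid(p,a)\in y\}$. If $y$ is the sum of the tables of such polynomials $f_1,\dots,f_N$, we define its \textbf{moments} by
\[
\mu_i(y):=f_1^i+\dots+f_N^i\in F[X]\qquad(0\leq i\leq T),
\]
with $0^0=1$. The polynomial $\mu_i(y)$ has degree at most $id<q$, and its value at $p$ is $\sum_{a\in S_p}a^i$. Thus it depends only on $y$, and it is additive in $y$.

Fix an algebraic closure of $F(X)$. Let $\OO$ be the ring of its elements that are roots of monic polynomials over $F[X]$. A finite set $B\subseteq\OO$ \textbf{represents} $y$ if $\sum_{\alpha\in B}\alpha^i=\mu_i(y)$ for all $0\leq i\leq T$.

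\begin{lemma}\label{lem:decode}
Let $y\in\PP_d$ and $|y|\leq\gamma q/2$. Exactly one set of size at most $\gamma$ represents $y$, and its size is at most $2|y|/q$.
\end{lemma}
\begin{proof}
If two such sets exist, the power sums of their symmetric difference vanish for all $i<2\gamma$. Vandermonde matrices are invertible, so the difference is empty.

For existence, write $\mu_i=\mu_i(y)$. Let $P$ be the set of points $p$ with $|S_p|\leq2|y|/q$. Then $|P|\geq q/2\geq T^2$. Let $\nu\leq\gamma$ be the maximum of $|S_p|$ over $p\in P$. If $\nu=0$, each $\mu_i$ has more zeros than its degree bound, and the empty set represents $y$. Assume $\nu\geq1$ and consider the linear system
\begin{equation}\label{eq:hankel}
\sum_{j<\nu}c_j\mu_{i+j}=\mu_{i+\nu}\qquad(0\leq i<\nu)
\end{equation}
over $F(X)$. Let $\Delta\in F[X]$ be its determinant. At $p\in P$, its matrix is $VV^\top$, where $V=(a^i)_{i<\nu,\,a\in S_p}$. Hence $\Delta(p)\neq0$ iff $|S_p|=\nu$, and in particular $\Delta\neq0$. By Cramer's rule, the solution has the form $c_j=N_j/\Delta$, where $N_j$ and $\Delta$ are polynomials of degree at most $2d\nu^2\leq T/2$. The set $P':=\{p\in P\mid\Delta(p)\neq0\}$ has at least $T^2-T/2>3T^2/4$ points.

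Let $B$ be the set of roots of $\Phi(Y):=Y^\nu+\sum_{j<\nu}c_jY^j$. For $p\in P'$, the lower coefficients of $\prod_{a\in S_p}(Y+a)$ solve \eqref{eq:hankel} evaluated at $p$, so $\Phi$ specializes at $p$ to this product. The discriminant of $\Phi$ is therefore nonzero, and $|B|=\nu\leq2|y|/q$.

By Newton's identities, $\sum_{\alpha\in B}\alpha^i$ is an integer polynomial of degree at most $i$ in the $c_j$. At $p\in P'$ it takes the value $\sum_{a\in S_p}a^i=\mu_i(p)$. For $i\leq T$, the expression
\[
\Delta^i\Big(\mu_i+\sum_{\alpha\in B}\alpha^i\Big)
\]
is thus a polynomial in $X$ of degree at most $T(T/2+d)\leq3T^2/4$ that vanishes on $P'$. It is zero, so $B$ has the required power sums.

It remains to show that $B\subseteq\OO$. Put $\vec\mu_j:=(\mu_j,\dots,\mu_{j+\nu-1})\in F[X]^\nu$ for $j\leq\nu+T/2$. These vectors are defined since $2\nu\leq T/2$. The $F[X]$-module generated by $\vec\mu_0,\dots,\vec\mu_{\nu-1}$ has codimension $\deg\Delta\leq T/2$ in $F[X]^\nu$ as a vector space over $F$. Adding the remaining $T/2+1$ vectors one at a time cannot enlarge it at every step. Hence $\vec\mu_j=\sum_{l<j}g_l\vec\mu_l$ for some $j$ and some $g_l\in F[X]$. The monic polynomial $\Psi(Y):=Y^j+\sum_{l<j}g_lY^l$ now satisfies
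\[
\sum_{\alpha\in B}\Psi(\alpha)\alpha^i=0\qquad(0\leq i<\nu).
\]
By invertibility of the Vandermonde matrix, $\Psi(\alpha)=0$ for every $\alpha\in B$.
\end{proof}

\subsection{Simulating a program}

A \textbf{program} with $s$ cells has a binary tape of length $s$ and a set $Q$ of at most $s$ states, including a start state $h_0$ and an accepting state $h_{\mathrm{acc}}$. Each state $h\neq h_{\mathrm{acc}}$ reads a fixed cell. Depending on the bit $\epsilon$ found there, it writes a bit $\epsilon'$ in that cell and passes to a state $h'$. The program \textbf{accepts} if its run from $h_0$ and the all-zero tape reaches $h_{\mathrm{acc}}$.

Every language in $\PS$ reduces in polynomial time to acceptance of programs. We build the input and the head positions of a deterministic machine into the states, and we pad the tape with unused cells. By padding, we may also take $s$ to exceed any fixed constant.

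\begin{theorem}\label{thm:program}
Given a program with $s$ cells and an integer $g\geq1$, one can compute, in time polynomial in $s$ and $g$, a token system $\TT$, a link $j_0$ and a positive integer $q\leq|I|$ such that the following hold.
\begin{enumerate}
\item Some move $x$ has $\partial x=0$ and $x_{j_0}=1$.
\item If the program accepts, then $\TT$ is $(q,4^s)$-clearable.
\item If the program does not accept, then $\TT$ is $gq$-locked at $j_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $d:=s+3$ and $\gamma:=12g$. With $T=4d\gamma^2$ as above, let $q$ be the least power of two with $q\geq2T^2$, and put $L:=gq$. Regard $Q$ as a subset of $F$. Choose distinct $a_1,\dots,a_d\in F$, and let $\chi_i$ be the polynomial of degree below $d$ that is $1$ at $a_i$ and $0$ at the other $a_j$. The values of a polynomial at $a_1,\dots,a_s$ will hold the tape. Its last three values will hold the name of a place.

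The set of places is $I:=Q\times F\times F$. We write $[h,f]$ for the token set $\{h\}\times\tab(f)$. For $z\in I$, let $f_z$ be the polynomial of degree below $d$ that vanishes at $a_1,\dots,a_s$ and has the triple of values $z$ at $a_{s+1},a_{s+2},a_{s+3}$. Fix any place $z_0$.

The links come in groups. Each group has its own space of moves, and $\CC$ is the direct sum of these spaces.
\begin{itemize}
\item \textbf{Step groups.} Take $h\neq h_{\mathrm{acc}}$ and $\epsilon\in\{0,1\}$. Suppose that $h$ reads cell $i$ and, on finding $\epsilon$, writes $\epsilon'$ and passes to $h'$. For $\beta\in\OO$, put
\[
\beta^-:=(X+a_i)\beta+\epsilon,\qquad\beta^+:=\beta^-+(\epsilon+\epsilon')\chi_i.
\]
The group has a link for each $(p,a)\in F\times F$. Its column in $\partial$ is $\ee_{(h,p,a^-(p))}+\ee_{(h',p,a^+(p))}$, where $a$ is read as a constant polynomial. The space of moves is $\PP_{d-1}$. Thus $\partial\tab(f)=[h,f^-]+[h',f^+]$.

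\item \textbf{The accepting group.} There is a link for each $(p,a)\in F\times F$, with the column $\ee_{(h_{\mathrm{acc}},p,a)}$. The space of moves is $\PP_{d-1}$. Thus $\partial\tab(f)=[h_{\mathrm{acc}},f]$.

\item \textbf{Start groups.} For each $z\in I$, there is a group with one link for each $p\in F$. Its column is $\ee_{(h_0,p,f_z(p))}$, with $\ee_z$ added if $p=0$. The only nonzero move uses all $q$ links, and $\partial$ maps it to $\ee_z+[h_0,f_z]$.

\item \textbf{The heavy group.} We add this group only if $\ee_{z_0}$ is not the image under $\partial$ of any sum of moves of the preceding groups. It has $L+1$ links, one with the column $\ee_{z_0}$ and the others with zero columns. Its only nonzero move uses all of them.

\item \textbf{The link $j_0$.} This link forms a group by itself. Its column is $\ee_{z_0}$, and $\ee_{j_0}$ is a move.
\end{itemize}

The space $\PP_{d-1}$ is the least subspace that contains $\tab(0)$ and is closed under the coordinate permutations $(p,a)\mapsto(p,a+cp^i)$, where $c\in F$ and $i<d$. We find a basis by applying these $qd$ maps to the current basis until the dimension stops growing. The rest of the construction is linear algebra, so it takes polynomial time. The first claim holds by the choice of the last two groups.

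\medskip
\noindent\emph{The accepting case.} Let the bundles be the singletons. A start move turns $\ee_z$ into $[h_0,f_z]$. Suppose we have reached $[h,f]$, where $h\neq h_{\mathrm{acc}}$, $\deg f<d$, and the values $f(a_1),\dots,f(a_s)$ form the current tape. If $h$ reads cell $i$ and $f(a_i)=\epsilon$, then $f=\beta^-$ for a polynomial $\beta$ of degree below $d$. The step move $\tab(\beta)$ leads to $[h',\beta^+]$, which holds the next configuration. The run reaches $h_{\mathrm{acc}}$ in fewer than $s2^s$ steps, and an accepting move then removes all tokens.

We have used at most $s2^s+1\leq4^s$ moves of weight $q$, with at most $q$ tokens at a time. Taking $z=z_0$ shows that the heavy group is absent. Hence $\CC$ is spanned by moves of weight at most $q$, and the second claim follows.

\medskip
\noindent\emph{The non-accepting case.} By the lying-over theorem \cite[Theorem 5.10]{AM}, each prime ideal of $F[X]$ is the intersection of $F[X]$ with a prime ideal of $\OO$. Applying this to $(X+a_i)$, we extend evaluation at $a_i$ to a ring homomorphism $\ev_i$ from $\OO$ into a domain containing $F$. We fix these homomorphisms once and for all.

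The \emph{tape} of $\alpha\in\OO$ has $1$ in cell $i$ if $\ev_i(\alpha)=1$, and $0$ otherwise. The \emph{name} of $\alpha$ is $(\ev_{s+1}(\alpha),\ev_{s+2}(\alpha),\ev_{s+3}(\alpha))$. For $h\in Q$, put $\pi(h,\alpha):=\ee_z$ if the name of $\alpha$ is a place $z$ and the run from $h$ and the tape of $\alpha$ never reaches $h_{\mathrm{acc}}$. Otherwise put $\pi(h,\alpha):=0$. We have
\begin{equation}\label{eq:pi}
\pi(h,\beta^-)=\pi(h',\beta^+),\qquad\pi(h_{\mathrm{acc}},\beta)=0,\qquad\pi(h_0,f_z)=\ee_z
\end{equation}
for all step groups, all $\beta\in\OO$ and all $z\in I$. For the first identity, note that $\ev_i(\beta^-)=\epsilon$ and $\ev_i(\beta^+)=\epsilon'$, while all other $\ev_j$ agree on $\beta^-$ and $\beta^+$. The two pairs thus have the same name and give consecutive configurations. The third identity holds because the program does not accept.

A \emph{certificate} for a move $x$ is a pair $(y,Z)$, where $y=(y_h)_{h\in Q}\in\Ft^I$ and $Z\subseteq Q\times\OO$ is finite, with two properties. First, each $y_h$ lies in $\PP_d$ and is represented by $\{\alpha\mid(h,\alpha)\in Z\}$. Second,
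\begin{equation}\label{eq:cert}
\partial x=y+\sum_{(h,\alpha)\in Z}\pi(h,\alpha)+x_{j_0}\ee_{z_0}.
\end{equation}
The \emph{size} of the certificate is $|Z|$. Since the characteristic is two, certificates for two moves give a certificate for their sum: add the vectors and take the symmetric difference of the sets. Let $\XX$ be the set of moves that have a certificate of size at most $4g$. Condition (L1) is clear. We prove two facts.

\emph{Every move $v$ with $|v|\leq L$ has a certificate of size at most $4|v|/q$.} By additivity, we may assume that $v$ is nonzero and lies in one group, which cannot be the heavy group. For the link $j_0$ we use $(0,\emptyset)$. For the start group of $z$ we use $([h_0,f_z],\{(h_0,f_z)\})$. In the remaining cases, Lemma \ref{lem:decode} gives a set $B$ of size at most $2|v|/q$ that represents $v$. For the accepting group we take $y=\partial v$ and $Z=\{h_{\mathrm{acc}}\}\times B$. For a step group we take $y=\partial v$ and
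\[
Z=\{(h,\beta^-)\mid\beta\in B\}\mathbin{\triangle}\{(h',\beta^+)\mid\beta\in B\}.
\]
To check this, write $v=\sum_l\tab(f_l)$ with $\deg f_l<d$, so that $\partial v=\sum_l([h,f_l^-]+[h',f_l^+])$. The maps $\beta\mapsto\beta^{\pm}$ are injective and affine over $F[X]$. By the binomial theorem, $\sum_l(f_l^\pm)^i=\sum_{\beta\in B}(\beta^\pm)^i$ for all $i\leq T$. This gives the first property. In every case, \eqref{eq:cert} follows from \eqref{eq:pi}.

\emph{If $|\partial x|\leq L$ and $(y,Z)$ is a certificate for $x$ of size at most $\gamma$, then $|Z|\leq2|y|/q\leq4g$.} Indeed, \eqref{eq:cert} gives $|y|\leq L+\gamma+1\leq2L\leq\gamma q/2$. By Lemma \ref{lem:decode}, the part of $Z$ that represents $y_h$ has size at most $2|y_h|/q$. We sum this over $h$.

Now let $x,x',v$ be as in (L2). By the first fact, $x+x'+v$ has a certificate of size at most $12g=\gamma$. By the second fact, its size is at most $4g$, so (L2) holds.

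For (L3), let $\partial x=0$ and let $(y,Z)$ be a certificate for $x$ of size at most $4g$. By \eqref{eq:cert}, we have $|y|\leq4g+1<q/2$. The second fact gives $Z=\emptyset$, and so $y=x_{j_0}\ee_{z_0}$. All $\mu_0(y_h)$ are now zero, which means that $y$ has an even number of tokens in each set $\{h\}\times\{p\}\times F$. Hence $x_{j_0}=0$.
\end{proof}

\section{Hardness of description complexity}\label{sec:main}

We now combine the three preceding sections.

\begin{theorem}\label{thm:main}
There is a constant $\delta>0$ with the following property. For every language $\Lambda\in\PS$, a deterministic polynomial-time algorithm maps each word $\omega$ to an integer $t$ and two non-isomorphic graphs $\GG$ and $\GG'$ of the same size $n$ such that:
\begin{enumerate}
\item If $\omega\in\Lambda$, then $C(\GG)\leq t$. In fact, a sentence of size at most $t$ defines $\GG$ among the models of all sizes.
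\item If $\omega\notin\Lambda$, then $\GG$ and $\GG'$ agree on all sentences with at most $tn^\delta$ variables, even with counting quantifiers. In particular, $C(\GG)>tn^\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Turn $\omega$ into a program with $s$ cells, where $s$ exceeds a sufficiently large constant. Apply Theorem \ref{thm:program} with $g=9s^3$ to obtain $\TT$, $j_0$ and $q$. Put $N:=|I|+|J|$.

We scale the system so that the cost of describing its matrices becomes negligible. Let $W:=N^c$, where the absolute constant $c$ is chosen below. The system $\TT^W$ has $W$ disjoint copies of the places, the links and the matrix $\partial$. A move of $\TT^W$ makes the same move of $\TT$ in all copies. These moves form the kernel of a matrix that applies $H$ to the first copy and compares each link with its next copy.

The weights of moves and of their images under $\partial$ are multiplied by exactly $W$. If $\TT$ is $(q,4^s)$-clearable, then $\TT^W$ is $(qW,4^s)$-clearable, each new bundle being the union of all copies of an old one. If $\TT$ is $gq$-locked at $j_0$, then $\TT^W$ is $gqW$-locked at the first copy $j_0'$ of $j_0$. Put
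\[
t:=s^2qW,\qquad k:=st,
\]
so that $gqW=9k$. Let $\GG:=\GG_0$ and $\GG':=\GG_b$ be the graphs of $\TT^W$ with the parameter $k$, where $b=\ee_{j_0'}$. They are non-isomorphic by Lemma \ref{lem:basic} and the first claim of Theorem \ref{thm:program}. They can be constructed in polynomial time, and $n\leq s^{1/\delta}$ for an absolute constant $\delta>0$.

If $\omega\notin\Lambda$, then by Theorem \ref{thm:lower} the graphs agree on all sentences with $k\geq tn^\delta$ variables. The number of variables of a sentence is at most its size, so $C(\GG)>k$.

Suppose $\omega\in\Lambda$. Each vertex of $\GG$ is named by a bounded number of indices, which fit in $\lambda=O(\log n)$ bits. We let unused strings name $c_1$. Given $\TT$, and given $W$ and $k$ in binary, equality and adjacency of two named vertices are decided by arithmetic on the indices and lookups in $\partial$ and $H$. The time needed is bounded by a fixed polynomial in $N+\lambda$, which does not depend on $c$. We choose $c$ so that these tests have circuits of size $N^c=W$ whenever $\lambda\leq N$. This inequality holds for large $s$, since $\lambda=O(\log s)$.

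By Theorem \ref{thm:upper}, the graph $\GG$ is determined up to isomorphism by its $\equiv_r$-class, where $r=O(qW\log(4^sn))=O(qWs)$. Lemma \ref{lem:size} gives a defining sentence of size
\[
O(r\lambda+W)=O(qWs\log s).
\]
For large $s$ this is at most $t/2$.
\end{proof}

We obtain the following dichotomy.

\begin{corollary}\label{cor:dichotomy}
Let $\tau$ be a fixed finite relational vocabulary. If $\tau$ is unary, then $C(\MM)$ can be approximated within a constant factor in polynomial time. If $\tau$ has a symbol of arity at least two, then deciding $C(\MM)\leq t$ for a given $\tau$-model $\MM$ and number $t$ is $\PS$-complete under polynomial-time many-one reductions, and approximating $C(\MM)$ within $n^\delta$ is $\PS$-hard.
\end{corollary}
\begin{proof}
The unary case follows from the bounds \eqref{eq:unary} of \cite{JKV}. For any fixed $\tau$, the atomic diagram gives a defining sentence of polynomial size. In polynomial space we can go through all shorter sentences, evaluate each in all models of size $n$, and test isomorphism by brute force. This computes $C(\MM)$.

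For hardness, let $P\in\tau$ have arity at least two. Interpret $P$ as the set of tuples $(a,a',\dots,a')$ such that $E(a,a')$, and leave all other relations empty. A sentence of constant size states that the other relations are empty and that all tuples of $P$ have this shape. Conjoining it with the translated description of $\GG$ gives size $t/2+O(1)\leq t$ in the positive case. In the negative case the lower bound is preserved, as the new relations are definable in the graphs without quantifiers.
\end{proof}

\begin{corollary}
Consider any one of the measures size, number of quantifiers, quantifier rank and number of variables, with or without counting quantifiers. It is $\PS$-hard to approximate within $n^\delta$ its minimum over the sentences that define a given graph of size $n$. The same holds for the sentences that separate two given non-isomorphic graphs of size $n$.
\end{corollary}
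\begin{proof}
In Theorem \ref{thm:main}, a sentence that defines $\GG$ also separates it from $\GG'$. Each of the minima is at most $t$ in the positive case. Each exceeds $tn^\delta$ in the negative case, since a sentence of rank $r$ can be written with $r$ variables.
\end{proof}

The $k$-dimensional Weisfeiler--Leman algorithm corresponds to counting logic with $k+1$ variables \cite{CFI}. The Weisfeiler--Leman dimension of a graph is therefore also $\PS$-hard to approximate within $n^\delta$.

\section{Entropy and description complexity}\label{sec:entropy}

In \cite{JKV}, the \textbf{Boltzmann entropy} $H_B(\MM)$ of a model of size $n$ is the logarithm of the number of its isomorphic copies on the same domain. Thus $H_B(\MM)=\log(n!/|\mathrm{Aut}(\MM)|)$. For our graphs it has a closed form.

\begin{proposition}
Let $\GG_0$ be the graph of size $n$ built from a matrix $A$ with $R$ rows. Then
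\[
H_B(\GG_0)=\log(n!)-R+\rank A-1.
\]
\end{proposition}
\begin{proof}
By the proof of Lemma \ref{lem:basic}, an automorphism acts on the vertices $(\xi,a)$ as the shift by a solution of $\Sigma_0$. This determines it everywhere, except that the two pendant vertices at $c_1$ may be swapped. The solutions of $\Sigma_0$ correspond to those of $A^\top m=0$. Hence there are $2\cdot2^{R-\rank A}$ automorphisms.
\end{proof}

The classes and the equations can be read off the graph, so Gaussian elimination computes the entropy of every graph $\GG$ of Theorem \ref{thm:main} in polynomial time. On this family, the contrast suggested in \cite{JKV} thus takes a precise form. More generally, unless $\mathrm{P}=\PS$, no pair of polynomial-time computable upper and lower bounds for description complexity is within a factor of $n^\delta$ on all graphs. This applies to bounds based on entropy and to bounds based on any other statistic. It is a worst-case statement, and it leaves room for sharp estimates for random models or for restricted classes.

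\section{Conclusion}\label{sec:conclusion}

Description complexity is $\PS$-complete for every fixed relational vocabulary that is not unary, and it stays hard under approximation within a polynomial factor. The hardness comes from symmetry that is local but not global, and it appears already in graphs whose isomorphism problem and entropy reduce to linear algebra.

Two questions remain open. The first is how large $\delta$ can be, and in particular whether every $\delta<1$ is possible. The second concerns tabular Boolean data with an unbounded number of columns, that is, unary models whose vocabulary is part of the input. Our construction needs a binary relation, and we do not know whether that case is $\PS$-hard under deterministic many-one reductions.

\begin{thebibliography}{99}

\bibitem{ABKMR}
E.~Allender, H.~Buhrman, M.~Kouck\'y, D.~van Melkebeek and D.~Ronneburger. Power from random strings. \emph{SIAM Journal on Computing} 35(6), 2006.

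\bibitem{AM}
M.~F. Atiyah and I.~G. Macdonald. \emph{Introduction to Commutative Algebra}. Addison-Wesley, 1969.

\bibitem{ABD}
A.~Atserias, A.~Bulatov and A.~Dawar. Affine systems of equations and counting infinitary logic. \emph{Theoretical Computer Science} 410(18), 2009.

\bibitem{BI}
E.~Ben-Sasson and R.~Impagliazzo. Random CNF's are hard for the polynomial calculus. \emph{Computational Complexity} 19(4), 2010.

\bibitem{CFI}
J.-Y. Cai, M.~F\"urer and N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica} 12(4), 1992.

\bibitem{FLVW}
R.~Fagin, J.~Lenchner, N.~Vyas and R.~Williams. On the number of quantifiers as a complexity measure. \emph{MFCS}, 2022. arXiv:2207.00104.

\bibitem{Hella}
L.~Hella. Logical hierarchies in PTIME. \emph{Information and Computation} 129(1), 1996.

\bibitem{HV}
L.~Hella and J.~V\"a\"an\"anen. The size of a formula as a measure of complexity. In \emph{Logic Without Borders}, De Gruyter, 2015.

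\bibitem{JKVstacs}
R.~Jaakkola, A.~Kuusisto and M.~Vilander. Relating description complexity to entropy. \emph{STACS}, 2023. arXiv:2209.12564.

\bibitem{JKV}
R.~Jaakkola, A.~Kuusisto and M.~Vilander. Description complexity of unary structures in first-order logic with links to entropy. \emph{CSL}, 2025. arXiv:2406.02108.

\bibitem{LRS}
M.~Lichter, S.~Ra{\ss}mann and P.~Schweitzer. Computational complexity of the Weisfeiler--Leman dimension. \emph{CSL}, 2025.

\bibitem{MW}
C.~D. Murray and R.~R. Williams. On the (non) NP-hardness of computing circuit complexity. \emph{Theory of Computing} 13, 2017.

\bibitem{OpenAI}
OpenAI. Manuscript on polynomial-factor hardness of the closest vector and nearest codeword problems, 2026. Cited from memory, for attribution only.

\bibitem{Pezzoli}
E.~Pezzoli. Computational complexity of Ehrenfeucht--Fra\"iss\'e games on finite structures. \emph{CSL}, 1998.

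\bibitem{PV}
O.~Pikhurko and O.~Verbitsky. Logical complexity of graphs: a survey. In \emph{Model Theoretic Methods in Finite Combinatorics}, AMS, 2011. arXiv:1003.4865.

\bibitem{Savitch}
W.~J. Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{Journal of Computer and System Sciences} 4(2), 1970.

\bibitem{Seppelt}
T.~Seppelt. An algorithmic meta theorem for homomorphism indistinguishability. \emph{MFCS}, 2024.

\bibitem{SM}
L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring exponential time. \emph{STOC}, 1973.

\end{thebibliography}

\end{document}
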